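\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\allowdisplaybreaks

\title{The Exact Price of Ignoring Inter-Zone Heat Transfer\\ in Unsaturated HVAC Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decentralized controller for a Heating Ventilation and Air Conditioning (HVAC) system may treat the heat exchanged between zones as an unmeasured disturbance. We determine what this costs in the steady-state problem of Zhang, Shi, Yan, Malkawi and Li, with its cubic fan power. We assume that every zone needs conditioning throughout the comfort span, and we study comfortable equilibria at which no flow limit is active. Let $\kappa$ be the ratio of the largest to the smallest gap between a comfortable temperature and the supply temperature. Over all building sizes and coupling strengths, the worst-case ratio to the optimal cost is exactly $[(\kappa-1)/(W^2+2W)]^3$, where $We^W=(\kappa-1)/2$. No time-invariant controller that knows neither the wall resistances nor the heat gains has a smaller ratio, even a centralized one, provided that it has a comfortable equilibrium when the equipment is oversized. A thermostat law with one broadcast signal attains the ratio. It converges globally if $\kappa\le5/2$, each zone could be served in isolation, and the fan has a stated reserve. If the heat gains are measured, the best ratio falls from $1+\frac34(\kappa-1)$ to $1+\frac14(\kappa-1)^3$, up to higher order terms.
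\end{abstract}

\section{Introduction}
HVAC systems take a large share of the energy used in buildings. Controllers that reduce this share are easiest to install when they need no model of the interior walls, no messages between zones and no measurement of heat gains.

Zhang et al.~\cite{Zha17} obtain such a controller by deleting the inter-zone terms from the thermal model (their Method~I). They prove optimality for the resulting approximate problem. They also run the controller on the coupled model, and find little change in a simulation with small heat flows through the walls. On the coupled model, the controller books those flows as part of its reconstructed disturbance. We ask how much this can cost when the flows are not small, and whether any controller with the same information can do better.

The closest general result we know is due to Wang et al.~\cite{Wan23}. For diagonally dominant linear plants, they prove stability of decentralized feedback optimization and bound its distance to the optimizer in terms of the neglected sensitivities. Related efficiency bounds in pricing~\cite{Che26} also degenerate as diagonal dominance is lost. For buildings, Khabbazi and Kircher~\cite{Kha26} show that inter-zone transfer can strongly distort reported savings when costs are linear in the thermal load. Allocation of air by a price is studied in~\cite{Hub95,Ygg99}. None of these works gives the worst-case loss for the bilinear air flow model.

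\textbf{Contribution of this paper.} After the setup (Section~\ref{se:setup}), we compute the loss exactly at unsaturated equilibria, assuming that every zone needs conditioning (Section~\ref{se:price}). It depends only on the temperature ratio $\kappa$ and on the longest path in the building, so no weak coupling hypothesis is needed. We show that it is also the minimax loss among admissible controllers that know neither walls nor gains, and that no finite guarantee survives damper saturation. We then give a decentralized law that attains this loss, with conditions for global convergence that allow arbitrary wall resistances (Section~\ref{se:alg}). In the same section we show that measuring the gains improves the minimax loss by two orders in $\kappa-1$. Section~\ref{se:num} evaluates the bounds.

Several ideas are borrowed. Comparing an equilibrium with a competitor through a variational inequality is standard in the study of selfish routing~\cite{Rou02,Cor08}. Competitive ratios for control design with limited model information were studied in~\cite{Lan10}. The convergence proof uses the comparison method for monotone systems~\cite{Smi95}. Our extremal competitor removes heat at intermediate temperatures, as is done in cryogenic supports~\cite{Bej74}.

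\noindent\emph{Notation:} $z_+=\max(z,0)$, and vector inequalities are componentwise. In a sum over edges, $e=(i,j)$ is counted once and $\Delta_ex=x_i-x_j$.

\section{Problem Setup}\label{se:setup}

\subsection{Thermal dynamic model}
The model of~\cite{Zha17} is
\[
C_i\dot T_i=\frac{T^o-T_i}{R_i}+\sum_j\frac{T_j-T_i}{R_{ij}}+c_am_i(T^s-T_i)+Q_i,\qquad i=1,\dots,n.
\]
Here $T_i$, $T^o$ and $T^s$ are the zone, outdoor and supply temperatures, $m_i$ is the air flow rate, $Q_i$ is the heat gain, and $c_a$ is the specific heat of air. The $C_i$ are capacitances, and $R_i$ and $R_{ij}=R_{ji}$ are resistances, with $R_{ij}=\infty$ for non-neighbors.

Let $T_*>0$ be the distance from $T^s$ to the nearest comfort range. Taking the upper sign for cooling and the lower sign for heating, put
\[
x_i=\pm\frac{T_i-T^s}{T_*},\quad b_i=\pm\frac{(T^o-T^s)/R_i+Q_i}{T_*},\quad u_i=c_am_i,\quad g_i=\frac1{R_i},\quad g_{ij}=\frac1{R_{ij}}.
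\]
The edges of the building are the pairs with $g_{ij}>0$. With $(Lx)_i=\sum_jg_{ij}(x_i-x_j)$, the model becomes
\begin{equation}\label{eq:plant}
C_i\dot x_i=x_i\big(f_i(x)-u_i\big),\qquad f_i(x)=\frac{b_i-(Lx)_i}{x_i}-g_i .
\end{equation}

\subsection{The optimization problem}
In these variables, problem (2) of~\cite{Zha17} reads
\begin{subequations}\label{eq:opt}
\begin{gather}
\min\ J=D+P+F,\quad D=\sum_i\frac{r_i}2(x_i-s_i)^2,\quad P=a\sum_iu_ix_i,\quad F=\sigma h^3,\\
\text{s.t. } u=f(x),\quad x_i\in I_i,\label{eq:comfort}\\
\underline u_i\le u_i\le\bar u_i,\quad h:=\sum\nolimits_iu_i\le U.\label{eq:limits}
\end{gather}
\end{subequations}
The three terms are discomfort, coil energy and fan power. The constants $g_i,r_i,a,\sigma,\underline u_i$ are positive, and the set point $s_i$ is interior to the closed interval $I_i$. We regard $J,D,P,F,h$ as functions of $x$ and write $J^*$ for the optimal value. Summation over edges gives
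\begin{equation}\label{eq:h}
P(x)=a\sum_i(b_i-g_ix_i),\qquad h(x)=\sum_i\Big(\frac{b_i}{x_i}-g_i\Big)+E(x),\qquad E(x)=\sum_eg_e\frac{(\Delta_ex)^2}{x_ix_j}.
\end{equation}

Fix $\kappa>1$ and let $d=\kappa-1$. All buildings below satisfy the following assumption.

\begin{ass}\label{as}
For every $i$, $I_i\subseteq[1,\kappa]$ and $b_i\ge\kappa g_i$.
\end{ass}

The second condition says that each zone, taken alone, has a nonnegative load throughout the comfort span. In the cooling mode with $Q_i\ge0$, it holds if $T^o$ lies above that span. There is no condition on $L$.

A steady state is \emph{comfortable} if it satisfies~\eqref{eq:comfort}. It is \emph{unsaturated} if, in addition, all inequalities in~\eqref{eq:limits} are strict. Comfort limits may be active. A building is \emph{oversized} if every solution of~\eqref{eq:comfort} is unsaturated.

\subsection{Controllers and their price}
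A \emph{controller} assigns to the data available to it a time-invariant feedback system, of any order and possibly set-valued. This system sets $u$ and may read all temperatures, flows and their derivatives. The controller is \emph{blind} if its data are all parameters except $L$ and $b$. It is \emph{gain-aware} if only $L$ is withheld.

An \emph{equilibrium} is a constant solution of the closed loop. A controller is \emph{admissible} if it has a comfortable equilibrium on every oversized building. This excludes schemes that probe the plant forever. The \emph{price} of a controller is the supremum of $J(x)/J^*$ over all buildings and all of its unsaturated equilibria $x$.

The unknown data enter~\eqref{eq:plant} only through $b-Lx$. Call $(L',b')$ a \emph{twin} of $(L,b)$ at $x$ if $b'-L'x=b-Lx$ and all other parameters agree. An equilibrium of a blind controller at $x$ is also an equilibrium on every twin, with the same flows and cost. The same holds for a gain-aware controller when $b'=b$.

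\section{The Price of Ignoring the Walls}\label{se:price}

\subsection{Decoupled equilibria}
Treating the wall flows as a disturbance means freezing $q=b-Lx$, whose entries $q_i=(u_i+g_i)x_i$ are known locally at steady state. One then minimizes
\[
D(z)+a\sum_i(q_i-g_iz_i)+\sigma\Big(\sum_i(q_i/z_i-g_i)\Big)^3
\]
over $z$. With $\lambda=3\sigma h(x)^2$, the gradient at $z=x$ has entries
\[
\pi_i=r_i(x_i-s_i)-ag_i-\lambda\frac{u_i+g_i}{x_i}.
\]
We call an unsaturated steady state $x$ a \emph{decoupled equilibrium} if
\begin{equation}\label{eq:vi}
\pi_i\,(z-x_i)\ge0\qquad\text{for all $i$ and all }z\in I_i.
\end{equation}
This condition involves neither $L$ nor $b$, so it passes to twins.

\begin{rem}
Method~I of~\cite{Zha17} makes a second approximation, replacing $F$ by a separable quadratic. That changes the optimum even when $L=0$, so we keep the true $F$, whose derivative the fan can broadcast. With this change in equation (7b) of~\cite{Zha17}, every unsaturated equilibrium of Method~I on the coupled plant satisfies~\eqref{eq:vi}. Indeed, in the notation of that paper, (7b) gives $\zeta_i>0$, so (8b) gives $Z_i=T_i$, and eliminating $\zeta_i$ from (8a) gives~\eqref{eq:vi}.
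\end{rem}

For integers $k\ge1$ define $\rho_k>1$ by
\begin{equation}\label{eq:rhok}
\frac1{\rho_k}=\min_{t\ge0}\Big\{e^{-t}+\frac{4k^2}{d}\sinh^2\frac t{2k}\Big\}.
\end{equation}
Direct minimization gives $\rho_1=(1+\sqrt\kappa)/2$. Since $2k\sinh(t/2k)$ decreases to $t$, the numbers $\rho_k$ increase to the reciprocal of $\min_t(e^{-t}+t^2/d)$, which is
\[
\rho=\frac{d}{W^2+2W},\qquad We^W=\frac d2 .
\]
For small $d$ we have $\rho^3=1+\frac34d+O(d^2)$.

\subsection{The upper bound}
For a steady state $x\in[1,\kappa]^n$, put $\beta_i=b_i-g_ix_i$. Then
\begin{equation}\label{eq:balance}
\beta_i\ge0,\qquad (Lx)_i=\beta_i-u_ix_i .
\end{equation}
The next lemma bounds the air that can be saved by rerouting heat through the building.

\begin{lem}\label{le:path}
Suppose that no simple path has more than $k$ edges. If $x,y\in[1,\kappa]^n$ and $u=f(x)\ge0$, then
\[
\sum_i\frac{u_ix_i}{y_i}\le\rho_k\Big(\sum_i\frac{\beta_i}{y_i}+E(y)\Big).
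\]
\end{lem}
\noindent\emph{Proof:} Direct each edge with $\Delta_ex\neq0$ toward its smaller value of $x$, and give it the flow $g_e|\Delta_ex|$. By~\eqref{eq:balance}, this is an acyclic flow with supplies $\beta_i$ and demands $u_ix_i$. It therefore decomposes into simple paths $\gamma$, possibly without edges, with weights $\omega_\gamma\ge0$. The weights of the paths starting at $i$ sum to $\beta_i$, those ending at $i$ sum to $u_ix_i$, and those through $e$ sum to $g_e|\Delta_ex|$.

Put $t_e=|\Delta_e\ln y|$, so that $(\Delta_ey)^2/(y_iy_j)=4\sinh^2(t_e/2)$. Then
\begin{equation}\label{eq:dec}
\sum_i\frac{\beta_i}{y_i}+E(y)\ge\sum_\gamma\omega_\gamma\Big(\frac1{y_{\mathrm{start}(\gamma)}}+\sum_{e\in\gamma}\frac{4\sinh^2(t_e/2)}{|\Delta_ex|}\Big).
\end{equation}
Fix $\gamma$ and let $t=\sum_{e\in\gamma}t_e$. Since $x$ decreases along $\gamma$, we have $\sum_{e\in\gamma}|\Delta_ex|\le d$. Apply the Cauchy--Schwarz inequality, and then Jensen's inequality to the $t_e$ padded with zeros to $k$ terms:
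\[
\sum_{e\in\gamma}\frac{4\sinh^2(t_e/2)}{|\Delta_ex|}\ge\frac4d\Big(\sum_{e\in\gamma}\sinh\frac{t_e}2\Big)^2\ge\frac{4k^2}d\sinh^2\frac t{2k}.
\]
Moreover, $1/y_{\mathrm{start}(\gamma)}\ge e^{-t}/y_{\mathrm{end}(\gamma)}$ and $1\ge1/y_{\mathrm{end}(\gamma)}$. So the bracket in~\eqref{eq:dec} is at least $1/(\rho_ky_{\mathrm{end}(\gamma)})$. Summing over $\gamma$ proves the claim. \qed

\begin{theo}\label{th:up}
Under Assumption~\ref{as}, suppose that no simple path has more than $k$ edges. Let $x$ be a decoupled equilibrium and let $y$ be any feasible point of~\eqref{eq:opt}. Then
\[
J(x)\le\rho_kD(y)+P(y)+\rho_k^3F(y).
\]
In particular, $J(x)\le\rho_k^3J^*\le\rho^3J^*$.
\end{theo}
\noindent\emph{Proof:} Let $G=\sum_ig_i(y_i-x_i)/y_i$. By~\eqref{eq:h}, $\sum_i\beta_i/y_i+E(y)=h(y)+G$. We use, in order, convexity of $D+P$ together with~\eqref{eq:vi}, the inequality $(y_i-x_i)/x_i\ge(y_i-x_i)/y_i$, and Lemma~\ref{le:path}:
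\begin{align*}
(D+P)(y)-(D+P)(x)&\ge\lambda\sum_i(u_i+g_i)\frac{y_i-x_i}{x_i}\\
&\ge\lambda\Big(h(x)-\sum_i\frac{u_ix_i}{y_i}+G\Big)\\
&\ge\lambda\big(h(x)-\rho_kh(y)\big)-(\rho_k-1)\lambda G.
\end{align*}
Convexity of the cube on $[0,\infty)$ gives $\lambda(h(x)-\rho_kh(y))\ge F(x)-\rho_k^3F(y)$.

It remains to show that $\lambda G\le D(y)$. Terms of $G$ with $y_i\le x_i$ are nonpositive. If $y_i>x_i$, then $\pi_i\ge0$ by~\eqref{eq:vi}, so $r_i(x_i-s_i)\ge\lambda g_i/y_i$. Hence
\[
\frac{r_i}2(y_i-s_i)^2\ge r_i(x_i-s_i)(y_i-x_i)\ge\lambda g_i\frac{y_i-x_i}{y_i},
\]
as required. \qed

\subsection{Tightness of the bound}
\begin{theo}\label{th:low}
Fix $\kappa>1$.
\begin{enumerate}
\item[(i)] On any graph whose longest simple path has $k\ge1$ edges, the supremum of $J(x)/J^*$, over parameters satisfying Assumption~\ref{as} and decoupled equilibria $x$, equals $\rho_k^3$.
\item[(ii)] Every admissible blind controller has price at least $\rho^3$.
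\end{enumerate}
\end{theo}
\noindent\emph{Proof:} \emph{Step 1: a building with $L=0$.} Fix $k$ and put $\xi_l=1+ld/k$. Take a small $\epsilon>0$, an integer $N\ge1$ and $\nu=\epsilon^2/N$. There is a zone $0$ with
\[
I_0=[1,1+2\epsilon],\qquad s_0=1+\epsilon,\qquad b_0=1+2\kappa\nu.
\]
For each $l=1,\dots,k$ there is a group of $N$ zones with
\[
I_i=[1,\kappa],\qquad s_i=\xi_l-\epsilon,\qquad b_i=2\kappa\nu.
\]
Throughout, $g_i=\nu$, $r_i=a=\epsilon$, $\sigma=1$, $\underline u_i=\nu/2$ and $\bar u_i=U=3\kappa$.

At any comfortable state, $u_0=1+O(\epsilon)$ and the other flows lie in $[\nu,2\kappa\nu]$. So the building is oversized, and $J=D+1+O(\epsilon)$ uniformly in $N$. In particular, $J^*=1+O(\epsilon)$.

\emph{Step 2: a twin with a cheaper operating point.} Let $x$ be a comfortable state for each $\epsilon$. Suppose that each group $l$ contains a zone, which we label $l$, with $x_l\to\xi_l$ as $\epsilon\to0$. Join zones $l-1$ and $l$ by the conductance $1/(x_l-x_{l-1})$, which tends to $k/d$. Call the new Laplacian $L'$ and put $b'=b+L'x$. This twin moves the unit heat gain from zone $0$ to zone $k$, and it satisfies Assumption~\ref{as}.

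Let $t>0$ attain the minimum in~\eqref{eq:rhok}. Stationarity gives $d=2ke^t\sinh(t/k)\ge2te^t>e^t-1$, so $e^t<\kappa$. Put $y_l=e^{lt/k}$ for $0\le l\le k$, and $y_i=s_i$ in the other zones. On the twin, the products $y_lf_l(y)$ tend to
\begin{align*}
&\tfrac kd(y_1-y_0)>0 &&(l=0),\\
&\tfrac kd(y_{l+1}-2y_l+y_{l-1})>0 &&(0<l<k),\\
&1-\tfrac kd(y_k-y_{k-1})=1-(1+e^{t/k})^{-1}>0 &&(l=k).
\end{align*}
By~\eqref{eq:h}, $h(y)\to1/\rho_k$. Thus $y$ is feasible for small $\epsilon$, and $J(y)\to\rho_k^{-3}$. Since $J(x)\ge1-O(\epsilon)$, the ratio $J(x)/J^*$ on the twin has lower limit at least $\rho_k^3$.

\emph{Step 3: proof of (i).} Take $N=1$ and let $x$ be optimal for the building of Step~1. It satisfies~\eqref{eq:vi} there, and hence on the twin. Moving $x_l$ to $s_l$, for $l\ge1$, changes $P+F$ by $O(\epsilon^2)$. Optimality gives $\epsilon(x_l-s_l)^2=O(\epsilon^2)$, so Step~2 applies.

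For a general graph, place zones $0,\dots,k$ along a longest path and give every other zone the parameters of zone $1$. In the twin, give every other edge the conductance $\epsilon^3$. These edges change $b'$ and the flows at $y$ by $O(\epsilon^3)=o(\nu)$, so Step~2 remains valid. Theorem~\ref{th:up} is the matching upper bound.

\emph{Step 4: proof of (ii).} We may assume that the price is finite. Take $N=\lceil\epsilon^{-2}\rceil$ and let $x$ be a comfortable equilibrium of the controller on the building of Step~1. It is unsaturated, so $D(x)=O(1)$. Each group therefore contains a zone with $(x_i-s_i)^2=O(1/(\epsilon N))=O(\epsilon)$. Since $x$ is also an unsaturated equilibrium on the twin, Step~2 shows that the price is at least $\rho_k^3$. Let $k\to\infty$. \qed

The restriction to unsaturated equilibria cannot be removed by a better design.

\begin{prop}\label{pr:sat}
Fix $\kappa>1$. Suppose that a blind controller has a feasible equilibrium on every feasible building with $L=0$. Then $J(x)/J^*$ is unbounded over all buildings and its feasible equilibria $x$.
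\end{prop}
\noindent\emph{Proof:} Let $\mu=(1+\kappa)/2$ and $N=\lceil\epsilon^{-2}\rceil$. Take $L=0$, $U=3\kappa(N+1)$, and zones $0,\dots,N$ with $I_i=[1,\kappa]$, $g_i=1$, $b_i=2\kappa$ and $\underline u_i=1/2$. Zone $0$ has $\bar u_0=2\kappa/\mu-1$, $s_0=\mu-\epsilon$ and $r_0=2\epsilon^{-2}$. The others have $\bar u_i=4\kappa$, $s_i=\mu$ and $r_i=\epsilon$. Choose $a,\sigma$ with $a\kappa U+\sigma U^3\le\epsilon$.

Feasibility forces $x_0\ge\mu$, so $1\le J^*\le1+\epsilon$. If the ratio were bounded, the equilibrium would have $x_0\to\mu$, and $x_j\to\mu$ for some choice of $j\ge1$. Form the twin with $g_{0j}=1$. Put $y_j=1$, and $y_i=s_i$ for $i\ne j$. The flows of zones $0$ and $j$ tend to $\kappa/\mu\in(1,\bar u_0)$ and $2\kappa-1+d/2$. So $y$ is feasible and $J(y)=O(\epsilon)$, whereas $J(x)\ge1$. This is a contradiction. \qed

\section{Attaining the Price}\label{se:alg}

\subsection{A decentralized algorithm}
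The equation $\pi_i=0$ can be solved for $u_i$. For $p>0$ and $z$ in the interior of $I_i$, define
\begin{equation}\label{eq:K}
K_i(z,p)=\mathrm{sat}_i\Big(\frac{z\,[r_i(z-s_i)-ag_i]}{3\sigma p^2}-g_i\Big),
\end{equation}
where $\mathrm{sat}_i$ is the projection onto $[\underline u_i,\bar u_i]$. Set $K_i=\underline u_i$ below $I_i$ and $K_i=\bar u_i$ above $I_i$. At an endpoint of $I_i$, let $K_i$ be the closed interval between the one-sided limits. The controller is
\begin{equation}\label{eq:ctrl}
u_i\in K_i(x_i,p),\qquad \tau\dot p=\sum_iu_i-S(p),\qquad S(p)=\min(p,U)+(p-\bar p)_+,
\end{equation}
with arbitrary $\tau>0$ and $\bar p\ge U$. Solutions are absolutely continuous, with measurable $u$. The state $p$ filters the total flow below $U$ and integrates the excess above $U$. The last term of $S$ prevents windup.

\textbf{Implementation.} The fan measures its total flow and broadcasts $p$. Each zone evaluates $K_i$ from its own temperature. No capacitance, temperature derivative or message from a neighbor is used.

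At an unsaturated equilibrium, $S(p)=h<U$, so $p=h$. The condition $u_i\in K_i(x_i,p)$ is then equivalent to~\eqref{eq:vi}. Thus the unsaturated equilibria of~\eqref{eq:ctrl} are exactly the decoupled equilibria. On an oversized building one exists: apply Brouwer's theorem to the map sending $x$ to the projection of $x-\pi(x)$ onto $\prod_iI_i$. By Theorems~\ref{th:up} and~\ref{th:low}, \emph{the controller~\eqref{eq:ctrl} has price exactly $\rho^3$, the least of any admissible blind controller.}

\subsection{Convergence on the coupled building}
The closed loop is not a cascade, so the convergence argument of~\cite{Zha17} is unavailable. We need one more estimate on wall flows.

\begin{lem}\label{le:psi}
Let $x\in[1,\kappa]^n$ with $u=f(x)\ge0$, and let $\psi\ge0$ be continuous. With $\Psi(z)=\int_z^\kappa\psi$,
\[
\sum_eg_e\,\Delta_ex\int_{x_j}^{x_i}\psi\ \le\ h(x)\max_{1\le z\le\kappa}z\Psi(z).
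\]
\end{lem}
\noindent\emph{Proof:} The left side equals $-\sum_i(Lx)_i\Psi(x_i)$. By~\eqref{eq:balance}, this is at most $\sum_iu_ix_i\Psi(x_i)$. \qed

\begin{theo}\label{th:conv}
Let Assumption~\ref{as} hold with $\kappa\le5/2$, let $b$ be constant, and put $\alpha=(\kappa^2-1/\kappa)/12$. Suppose that each zone could be served in isolation, that is, $b_i/z_i-g_i\in[\underline u_i,\bar u_i]$ for some $z_i\in I_i$. Then the system~\eqref{eq:plant},~\eqref{eq:ctrl} has an equilibrium. If some equilibrium has total flow below $(1-\alpha)U$, then $(x,p)$ converges to it from every positive initial state. The latter condition holds, for every $L$, if $\sum_i(b_i-g_i)<(1-\alpha)U$.
\end{theo}
\noindent\emph{Proof:} For $z<z'$, all elements of the sets $K_i$ satisfy
\begin{subequations}
\begin{align}
K_i(z',p')&\ge K_i(z,p)&&\text{if }p'\le p,\label{eq:m1}\\
K_i(z',p')+g_i&\ge(p/p')^2\big(K_i(z,p)+g_i\big)&&\text{if }p'\ge p.\label{eq:m2}
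\end{align}
\end{subequations}
To see this, note that $K_i+g_i$ is the fraction in~\eqref{eq:K} projected onto an interval of positive numbers. The fraction is proportional to $p^{-2}$ and increases in $z$ wherever it is positive. The values assigned outside the interior of $I_i$ respect both inequalities.

\emph{Step 1: order is preserved.} For small $\epsilon$, every admissible velocity points strictly into the box $[\epsilon,1/\epsilon]^{n+1}$ on its boundary. The right side of the closed loop is upper semicontinuous with nonempty compact convex values. Hence solutions exist~\cite{Fil88} and stay in the box.

Take two solutions $(x,p)$ and $(x',p')$ in the box, and put
\[
V=\sum_iC_i(\ln x_i-\ln x_i')_++\tau(p-p')_+.
\]
Let $\chi_0$ be the indicator of $p>p'$. Let $\chi_i$ equal $1$, $0$ or $\chi_0$ according as $x_i>x_i'$, $x_i<x_i'$ or $x_i=x_i'$. An absolutely continuous function has zero derivative almost everywhere on its zero set. So, almost everywhere,
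\[
\dot V=\sum_i\chi_i\big(f_i(x)-f_i(x')\big)+\sum_i(\chi_0-\chi_i)(u_i-u_i')-\chi_0\big(S(p)-S(p')\big).
\]
The second sum is nonpositive by~\eqref{eq:m1}, and so is the last term. The function $f_i$ is Lipschitz on the box, decreasing in $x_i$ and nondecreasing in the other coordinates. So the first sum is at most a constant times $V$. By Gronwall's inequality, ordered solutions stay ordered. In particular, solutions are unique.

The solutions starting at the lowest and highest corners of the box are therefore monotone in time. They converge to limits $(x,p)\le(y,p')$. Averaging the equations over $[t,t+1]$ and letting $t\to\infty$ shows that both limits are equilibria, because $K_i$ has closed graph and convex values. They bracket all limit points of all solutions in the box.

\emph{Step 2: equilibria lie in $[1,\kappa]^n$.} If the largest coordinate $x_i$ exceeded $\kappa$, then
\[
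\bar u_i=f_i(x)\le b_i/x_i-g_i<b_i/z_i-g_i\le\bar u_i,
\]
which is impossible. The lower bound is symmetric. It follows that $h\le\sum_iu_ix_i\le\sum_i(b_i-g_i)$, which proves the last sentence of the theorem.

\emph{Step 3: the two limits coincide.} Choose the box to contain the initial state and the equilibrium in the hypothesis. Since $S$ is nondecreasing, $h(x)=S(p)<(1-\alpha)U$. Put
\[
\delta=y-x\ge0,\qquad q=b-Lx,\qquad q'=b-Ly,\qquad \theta=1-(p/p')^2.
\]
If $\delta_i>0$, then~\eqref{eq:m2} gives $q_i'>(1-\theta)q_i$. Since $L\delta=q-q'$, we obtain
\[
\sum_eg_e(\Delta_e\delta)^2\le\theta\sum_iq_i\delta_i,
\]
with strict inequality unless $\delta=0$. So $\theta=0$ implies $\delta=0$. Suppose that $\theta>0$. Then
\begin{align*}
h(y)-h(x)&=\sum_i\frac{q_i'-q_i}{y_i}-\sum_i\frac{q_i\delta_i}{x_iy_i}\\
&\le\sum_eg_e\Big(\frac{\Delta_e\delta\,\Delta_ey}{y_iy_j}-\frac{(\Delta_e\delta)^2}{\theta\kappa^2}\Big)
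\le\frac{\theta\kappa^2}4\sum_eg_e\Big(\frac{\Delta_ey}{y_iy_j}\Big)^2.
\end{align*}
By the Cauchy--Schwarz inequality, $(\Delta_ey/(y_iy_j))^2\le\Delta_ey\int_{y_j}^{y_i}z^{-4}\,\mathrm dz$. For $\psi(z)=z^{-4}$, the maximum in Lemma~\ref{le:psi} is $(1-\kappa^{-3})/3$. Hence
\[
h(y)-h(x)\le\theta\alpha\,h(y).
\]
Here $\alpha<1/2$, because $\kappa\le5/2$. This gives $h(y)\le h(x)/(1-\alpha)<U$, so $p=h(x)$ and $p'=h(y)$. Since $\theta\le2(p'-p)/p'$, we conclude that $p'-p\le2\alpha(p'-p)$, a contradiction. \qed

\subsection{An extension: measured heat gains}
A zone that knows $b_i$ can compute its net steady wall flow $\phi_i=-(Lx)_i=(u_i+g_i)x_i-b_i$. In these terms the last part of $\pi_i$ is $-\lambda(b_i+\phi_i)/x_i^2$. We now give $\phi_i$ roughly twice this weight. Define
\[
c=\frac{\ln\kappa}d,\qquad \Gamma=\int_1^\kappa\Big(\frac1z-c\Big)^2\mathrm dz=1-\frac1\kappa-c\ln\kappa=\frac{d^3}{12}+O(d^4),
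\]
\[
\hat\pi_i=r_i(x_i-s_i)-ag_i-\lambda\Big(\frac{b_i}{x_i^2}+\frac{2c\phi_i}{x_i}\Big).
\]
Like $\pi_i$, this expression is affine and decreasing in $u_i$ for fixed $\lambda$. Using its zero, with $\lambda=3\sigma p^2$, as the argument of $\mathrm{sat}_i$ in~\eqref{eq:K} gives a decentralized gain-aware controller. As before, it is admissible, and its unsaturated equilibria satisfy~\eqref{eq:vi} with $\hat\pi_i$ in place of $\pi_i$. We do not prove convergence for this controller.

\begin{theo}\label{th:gain}
Under Assumption~\ref{as}, the following hold.
\begin{enumerate}
\item[(i)] If $\kappa\le2$, every unsaturated equilibrium $x$ of this controller satisfies
\[
J(x)-J^*\le3\kappa\Gamma\,F(x)+\tfrac14\kappa^2d^4\,P(x).
\]
\item[(ii)] Every admissible gain-aware controller has price at least $\big(1+\Gamma/(c+c\ln\kappa)\big)^3$.
\end{enumerate}
Consequently, the infimum of the prices of admissible gain-aware controllers is $1+\frac14d^3+O(d^4)$ as $d\to0$.
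\end{theo}
\noindent\emph{Proof:} (i) Let $y$ be feasible. On each edge,
\[
\frac{(\Delta_ey)^2}{y_iy_j}\ge(\Delta_e\ln y)^2\ge2c\,\Delta_ex\,\Delta_e\ln y-c^2(\Delta_ex)^2.
\]
By~\eqref{eq:h}, it follows that
\[
h(y)\ge\hat h(y):=\sum_i\Big(\frac{b_i}{y_i}-g_i-2c\phi_i\ln y_i\Big)-c^2x^\top Lx.
\]
At $y=x$, Lemma~\ref{le:psi} bounds the error:
\[
h(x)-\hat h(x)=\sum_eg_e\,\Delta_ex\int_{x_j}^{x_i}\Big(\frac1z-c\Big)^2\mathrm dz\le\kappa\Gamma\,h(x).
\]
Put $\Theta_i(z)=\frac{r_i}2(z-s_i)^2-ag_iz+\lambda(b_i/z-2c\phi_i\ln z)$, so that $\Theta_i'(x_i)=\hat\pi_i$. Since $F(y)-F(x)\ge\lambda(h(y)-h(x))$ and $\lambda h(x)=3F(x)$,
\[
J(y)-J(x)\ge\sum_i\big(\Theta_i(y_i)-\Theta_i(x_i)\big)-3\kappa\Gamma F(x).
\]
We have $P(x)=a\sum_i\beta_i$. So it suffices to show that $\Theta_i(y_i)-\Theta_i(x_i)\ge-\frac14\kappa^2d^4a\beta_i$, given that $\Theta_i'(x_i)(y_i-x_i)\ge0$.

First suppose that $\lambda b_i\ge\kappa^2ag_i$. Since $s_i\le2$, we have
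\[
(z\Theta_i')'=r_i(2z-s_i)-ag_i+\lambda b_i/z^2\ge0\quad\text{on }[1,\kappa].
\]
So $\Theta_i$ is convex in $\ln z$, and $\Theta_i(y_i)\ge\Theta_i(x_i)$.

Now suppose that $\lambda b_i<\kappa^2ag_i$. We have $\phi_i\ge-\beta_i$ and $b_i\ge\beta_i+g_i$. Also $c\kappa\le1+d/2$, because $\kappa\ln\kappa\le d+d^2/2$. Therefore
\[
\Theta_i''(z)=r_i+\frac{2\lambda(b_i+c\phi_iz)}{z^3}\ge\frac{\lambda(2g_i-d\beta_i)}{z^3}.
\]
If $2g_i\ge d\beta_i$, then $\Theta_i$ is convex and we are done. Otherwise $\lambda\beta_i\le\lambda b_i<\frac12\kappa^2a\,d\,\beta_i$, so $\Theta_i''\ge-\lambda d\beta_i\ge-\frac12\kappa^2d^2a\beta_i$. Taylor's formula with $|y_i-x_i|\le d$ gives the claim.

(ii) Start from Step~1 in the proof of Theorem~\ref{th:low}, with $N=\lceil\epsilon^{-2}\rceil$. Set $b_0=2\kappa\nu$. Replace group $k$ by a single zone $k$ with $I_k=[\kappa-2\epsilon,\kappa]$ and $b_k=c\kappa+2\kappa\nu$. Join zones $0$ and $k$ by the conductance $1/d$. At a comfortable state this wall carries a flow $\varphi=1-O(\epsilon)$. Since $c\kappa>1$, the building is oversized, and $h=1+c-1/\kappa+O(\epsilon)$.

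Suppose that the price is finite, and let $x$ be a comfortable equilibrium. As before, each group $l<k$ contains a zone with $x_l\to\xi_l$. Replace the wall by the path $0,1,\dots,k$ with conductances $\varphi/(x_l-x_{l-1})$. This is a twin with the same $b$.

Put $y_l=\kappa^{l/k}$ on the path and $y_i=s_i$ elsewhere. The sequence $y_l$ is increasing and strictly convex, and $\frac kd(y_k-y_{k-1})<c\kappa$. So the limiting flows on the path are positive, and $y$ is feasible for small $\epsilon$. Letting $\epsilon\to0$ and then $k\to\infty$ gives $h(y)\to c+c\ln\kappa$ and $(D+P)(y)\to0$. Finally, $1+c-1/\kappa=c+c\ln\kappa+\Gamma$. \qed

\section{Numerical Values}\label{se:num}
Table~\ref{tab} evaluates the formulas above for cooling with $T^s=12.8^\circ$C. It gives the worst-case excess cost at unsaturated equilibria.

\begin{table}[h]
\centering
\caption{Worst-case excess over the optimal cost}\label{tab}
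\begin{tabular}{ccccc}
\hline
Comfort span ($^\circ$C) & $\kappa$ & Two zones, $\rho_1^3-1$ & Best blind, $\rho^3-1$ & Best gain-aware (bounds)\\
\hline
22.8--23.8 & 1.10 & 7.50\% & 7.50\% & 0.019--0.023\%\\
22.8--25.3 & 1.25 & 18.77\% & 18.79\% & 0.22--0.32\%\\
20.8--24.8 & 1.50 & 37.64\% & 37.77\% & 1.19--3.65\%\\
\hline
\end{tabular}
\end{table}

Two zones are already close to the worst case. In the last row, one zone must be held at $20.8^\circ$C. Its neighbor contains the heat source and is almost indifferent to temperature. Under~\eqref{eq:ctrl}, the neighbor can rest near $24.8^\circ$C with its damper almost closed, while its heat crosses the wall. Cooling it directly to $22.6^\circ$C reduces the total flow by the factor $\rho_1\approx1.112$.

In this example the fan dominates the cost. Theorem~\ref{th:up} gives a smaller loss when it does not, since the coil term carries the factor $1$.

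\section{Conclusion and Future Work}
Under Assumption~\ref{as} and at unsaturated equilibria, treating inter-zone heat transfer as a disturbance costs at most the factor $\rho^3$, however strong the coupling. No admissible blind controller has a better worst case. For narrow comfort spans, measuring the heat gains removes most of this loss without a model of the walls.

Three questions remain open. We do not know the largest $\kappa$ for which global convergence holds, whether the gain-aware law converges under similar conditions, or the exact gain-aware price at fixed $\kappa$.

\end{document}
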